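# Equitable Connected Territories for Multi-Robot Multitask Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that serves several tasks in one connected territory incurs one workload per task. These workloads are not sums over vertices, because they depend on the shape and center of the territory. This paper asks when $N$ robots on a graph can equalize $M$ workloads exactly by time-sharing a bounded number of vertices. We allow arbitrary workloads that are invariant under relabeling the territories. If $N$ is a prime power and the graph is $36MN$-connected, then $(N-1)M$ shared vertices suffice. This number is optimal, and the connectivity is optimal up to a constant factor. If $N$ is not a prime power, no connectivity suffices for two workloads, provided that a workload may depend on the other territories. For prime powers, we also treat grids in which the territories overlap in a common base. For every $N$, we show that $N$-connectivity suffices to equalize the total costs of heterogeneous robots, or to eliminate envy, when costs are nonnegative and vanish on single vertices. The results establish existence and do not give efficient algorithms.

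## I. Introduction

Coverage control divides an environment among robots and stations each robot at a center of its territory. A territory should be connected, so that its robot can serve it without leaving it, and the work should be divided evenly. With several tasks, one partition must meet several balance conditions at once. For example, a firefighting team must balance both monitoring and suppression, since the two draw on different onboard resources.

Wei, McDonald, and Srivastava [1] formulated multitask coverage on graphs. Their multitask equitable partitions give each task at each vertex to the cheapest robot. This produces one partition per task, whose cells need not be connected or equally loaded. They name fairness as a direction for future work. We ask whether each robot can instead receive a single connected territory, with the cost of every task equal across territories.

Classical coverage algorithms reduce total cost [2], [3], and equitable partitioning algorithms balance a measure over a continuous region [4]. On graphs, the Győri–Lovász theorem divides an $N$-connected graph into $N$ connected parts of prescribed sizes [5], [6]. Soltan, Yannakakis, and Zussman [7] balance two additive quantities between two connected parts of a 3-connected graph, and ask about more parts and more quantities. Connected allocations that are nearly envy-free have been studied on paths and on special graph classes [8]–[10]. None of these results equalizes several coverage costs.

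Topological methods handle several quantities in other settings. Alon's theorem splits $M$ measures on an interval among $N$ agents with $(N-1)M$ cuts, but the shares are disconnected [11]. Nonadditive versions hold for prime powers, both for disconnected shares of an interval [12] and for convex pieces of a convex body [13]. For other values of $N$, equivariant maps of degree zero yield counterexamples [14], [15]. Lotteries are also combined with equivariant maps in [16].

In this paper, the team may alternate among connected partitions that agree on all but a few *shared* vertices. Let $\kappa(N,M)$ be the least vertex connectivity that guarantees equal average workloads with a number of shared vertices independent of the graph. For arbitrary relabeling-invariant workloads and $N,M\ge2$, we prove

$$
\frac{MN}{24}<\kappa(N,M)\le 36MN\quad\text{if $N$ is a prime power},\qquad \kappa(N,M)=\infty\quad\text{otherwise}. \tag{1}
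$$

There are four contributions. First, we prove the upper bound in (1) with $(N-1)M$ shared vertices. Second, for prime powers, we treat arbitrary connected graphs when the territories overlap in a common base. The number of shared vertices then depends on the bottlenecks of the graph. Third, for every $N$, we balance one cost per heterogeneous robot on $N$-connected graphs, assuming that costs are nonnegative and vanish on single vertices. Fourth, we prove the lower bounds in (1) and the optimality of $(N-1)M$. The counterexample for other values of $N$ uses workloads that depend on the whole partition.

Section II collects the tools, and Section III states the problem. Section IV proves the results for prime powers, and Section V treats heterogeneous teams of any size. Section VI gives the lower bounds, and Section VII concludes.

## II. Background

### A. Graph Environments

The environment is a finite connected graph $G=(V,E)$ with positive edge lengths. A vertex set $P$ is *connected* if it is nonempty and the induced subgraph $G[P]$ is connected. Distance within $G[P]$ is denoted by $d_{G[P]}$. The graph is *$k$-connected* if it has more than $k$ vertices and remains connected after any fewer than $k$ vertices are deleted.

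**Definition 1 (Connected partition).** A connected $N$-partition is a tuple $\mathcal P=(P_1,\dots,P_N)$ of disjoint connected sets, called territories, whose union is $V$. A permutation $\pi$ of $[N]=\{1,\dots,N\}$ relabels it by $(\pi\mathcal P)_{\pi(i)}=P_i$.

A graph $H$ is a *minor* of $G$ if its vertices can be represented by disjoint connected sets of $G$, with adjacent vertices represented by adjacent sets. We use the following result of Reed and Wood [17, Lemma 8].

**(F1)** For every integer $k\ge1$, a graph of average degree at least $4k$ has either $K_k$ as a minor, or a minor with $n$ vertices and minimum degree $\delta\ge k$ such that $2\delta-n\ge0.5773k$.

### B. Topological Tools

We identify a finite poset with its order complex, whose simplices are its chains. We write $\operatorname{conn}K\ge c$ if $K$ is nonempty and every map to $K$ from a sphere of dimension at most $c$ extends over the ball. This property passes to the $(c+1)$-skeleton of $K$. All maps between spaces are continuous. Facts (F2)–(F4) are standard [18].

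**(F2)** Order-preserving maps $f,g$ with $f\le g$ pointwise are homotopic.

**(F3)** Given $n\ge1$ nonempty finite sets, consider all ways to choose one element from each of a nonempty subfamily. This poset, ordered by extension, is their join and has $\operatorname{conn}\ge n-2$.

**(F4)** Let $c\ge0$. Suppose that $K_1,\dots,K_n$ are complexes with $\operatorname{conn}\ge c$, and that any two intersect in the same subcomplex, which has $\operatorname{conn}\ge c-1$. Then their union has $\operatorname{conn}\ge c$.

**(F5)** (Smale [19].) Let $f:K\to K'$ be a surjection of compact polyhedra. If $K'$ and all point preimages are polyhedra with $\operatorname{conn}\ge c$, then $\operatorname{conn}K\ge c$.

**(F6)** (Özaydin; Volovikov [20].) Let $p$ be prime. Let $\Gamma=(\mathbb Z_p)^a$ act freely on a finite complex $K$ with $\operatorname{conn}K\ge q-1$, and linearly on $\mathbb R^q$ with no nonzero fixed vector. Then every equivariant map $K\to\mathbb R^q$ has a zero.

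**(F7)** (KKM lemma.) Let $C_1,\dots,C_N$ be closed subsets of the probability simplex. If every point $x$ lies in some $C_i$ with $x_i>0$, then the sets have a common point.

**(F8)** (Avvakumov, Karasev, and Skopenkov [15].) Let $\Sigma$ be the sphere of real $2\times N$ matrices with zero row sums and unit Euclidean norm. If $N$ is not a prime power, there is a map $\Sigma\to\Sigma$ of degree zero that commutes with all column permutations.

## III. Problem Formulation

Throughout, $N\ge2$, $M\ge1$, and
$$q=(N-1)M.$$

### A. Multitask Workloads

**Definition 2 (Workload).** A workload is a real function $W(i,\mathcal P)$ of a label and a connected $N$-partition such that $W(\pi(i),\pi\mathcal P)=W(i,\mathcal P)$ for every permutation $\pi$. It is *territorial* if $W(i,\mathcal P)=w(P_i)$ for a set function $w$. It is *additive* if, in addition, $w$ is a sum of vertex weights.

No monotonicity or continuity is assumed. The main example combines the multitask cost of [1] with travel inside the territory. Let $\phi^j:V\to\mathbb R_{\ge0}$ be the demand for task $j$, and let $f^j$ convert distance into service cost. Set

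$$
w^j(P)=\sum_{v\in P}f^j\big(d_{G[P]}(c(P),v)\big)\,\phi^j(v),\qquad j\in[M]. \tag{2}
$$

Here the center $c(P)\in P$ minimizes the sum of these $M$ costs, with ties broken by a fixed order on $V$.

### B. Equitable Schedules

**Definition 3 (Equitable schedule).** A schedule is a probability distribution on connected $N$-partitions. A vertex is *shared* if it has different owners in two partitions in the support. The schedule is *equitable* for workloads $W^1,\dots,W^M$ if
$$
\mathbb E\,W^j(1,\mathcal P)=\dots=\mathbb E\,W^j(N,\mathcal P)\qquad\text{for every }j\in[M].
$$

The probabilities can be read as fractions of operating time. Rotating whole territories among the robots is equitable, but it shares every vertex. We want all but a bounded number of vertices to keep one owner permanently.

**Definition 4 (Connectivity threshold).** The threshold $\kappa(N,M)$ is the least $k$ for which there is an $s$ with the following property: every $k$-connected graph on at least $N$ vertices, with any $M$ workloads, has an equitable schedule with at most $s$ shared vertices. If there is no such $k$, then $\kappa(N,M)=\infty$.

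## IV. Equitable Multitask Coverage

The proof grows a symmetric family of partial partitions until few vertices remain unassigned, and then applies (F6). We first justify the growth and then construct the initial family.

### A. Completion of Partial Partitions

Fix a *base* $B\subseteq V$ that is either empty or connected. A nonempty base is needed only for Theorem 7.

**Definition 5 (Partial partition).** A partial partition is a tuple $X=(X_1,\dots,X_N)$ of disjoint subsets of $V\setminus B$ such that every $X_i\cup B$ is connected. Its *free set* is $U(X)=V\setminus(B\cup\bigcup_iX_i)$. Its *frontier* $F(X)$ consists of the free vertices that have a neighbor outside $U(X)$.

Let $\mathcal X$ be the poset of partial partitions under componentwise inclusion. We call $X$ *complete* if $U(X)=\emptyset$. Since $G$ is connected, every $X$ can be completed by adding frontier vertices one at a time.

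The next two lemmas adapt the connectivity argument for spanning trees of Lovász [6] and of Björner, Korte, and Lovász [21]. They hold for any positive number of labels.

**Lemma 1 (Extensions of a partial partition).** *If $F(X)\ne\emptyset$, the poset $\mathcal X_{>X}$ of proper extensions of $X$ has $\operatorname{conn}\ge|F(X)|-2$.*

*Proof.* For $v\in F(X)$, let $I(v)$ be the nonempty set of labels $i$ such that $v$ has a neighbor in $X_i\cup B$. Let $J$ be the poset in (F3) for the sets $I(v)$. Assigning the chosen vertices to the chosen labels defines an order-preserving map $\iota:J\to\mathcal X_{>X}$.

For $Y>X$, define
$$
\rho(Y)=\{(v,i): v\in F(X)\cap Y_i,\ i\in I(v)\}.
$$
For some $i$, the connected set $Y_i\cup B$ properly contains the nonempty set $X_i\cup B$. Some vertex of $Y_i\setminus X_i$ is then adjacent to $X_i\cup B$, so $\rho(Y)\neq\emptyset$.

Thus $\rho:\mathcal X_{>X}\to J$ is order-preserving, $\rho\iota=\mathrm{id}$, and $\iota\rho\le\mathrm{id}$. The claim follows from (F2) and (F3). ∎

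For $\mathcal U\subseteq\mathcal X$, write $\mathcal U_b=\{X\in\mathcal U:|U(X)|\le b\}$.

**Lemma 2 (Continuous completion).** *Let $\mathcal U\subseteq\mathcal X$ be upward closed, and let a group $\Gamma$ of relabelings act freely on it. Let $b,c\ge0$ be integers such that*

$$
X\in\mathcal U,\ |U(X)|>b\quad\Longrightarrow\quad|F(X)|>c. \tag{3}
$$

*Then there is an equivariant retraction from the $c$-skeleton of $\mathcal U$ onto the $c$-skeleton of $\mathcal U_b$. If $B=\emptyset$ and $G$ is $(c+1)$-connected, then (3) holds with $b=c$.*

*Proof.* It suffices to retract the $c$-skeleton of $\mathcal U_n$ onto that of $\mathcal U_{n-1}$ for each $n>b$. The elements $X$ with exactly $n$ free vertices are minimal in $\mathcal U_n$. The first skeleton is therefore obtained from the second by attaching, for each such $X$, a cone with apex $X$ over the $(c-1)$-skeleton of $\mathcal X_{>X}$.

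By (3) and Lemma 1, the $c$-skeleton of $\mathcal X_{>X}$ has $\operatorname{conn}\ge c-1$. Hence the inclusion of the $(c-1)$-skeleton extends over the cone, with values in the $c$-skeleton of $\mathcal X_{>X}\subseteq\mathcal U_{n-1}$. Choose an extension for one $X$ in each orbit and transport it by $\Gamma$. This is consistent because the action is free.

For the last claim, suppose that $|U(X)|>c\ge|F(X)|$. Then $F(X)$ separates the nonempty sets $U(X)\setminus F(X)$ and $V\setminus U(X)$, so $G$ is not $(c+1)$-connected. ∎

For the rest of this section, $N=p^a$ is a prime power. Identify $[N]$ with $\Gamma=(\mathbb Z_p)^a$, which acts on the labels by translation. Let $\mathcal U$ be the set of partial partitions with at least one nonempty $X_i$. It is upward closed, and $\Gamma$ acts freely on it. If $B=\emptyset$, then $\mathcal U=\mathcal X$.

When $B\neq\emptyset$, a complete $X$ describes connected territories $X_i\cup B$ that overlap exactly in $B$. We apply Definitions 2 and 3 to these coverings, without counting the vertices of $B$ as shared.

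**Lemma 3 (From families to schedules).** *Suppose that (3) holds with $c=q$. Suppose also that there is an equivariant simplicial map $K\to\mathcal U$, where $K$ is a finite free $\Gamma$-complex with $\operatorname{conn}K\ge q-1$. Then any $M$ workloads admit an equitable schedule with at most $b$ shared vertices.*

*Proof.* Replace $K$ by its $q$-skeleton. Composing with the retraction of Lemma 2 gives an equivariant map $K\to\mathcal U_b$.

Choose a completion $\bar X$ of each $X\in\mathcal U_b$. Since the action is free, these choices can be made equivariantly. Define
$$
\Psi(X)_{j,i}=W^j(i,\bar X)-\frac1N\sum_{l=1}^NW^j(l,\bar X),
$$
and extend $\Psi$ affinely over the simplices of $\mathcal U_b$.

By Definition 2, $\Psi$ is equivariant. Its values are $M\times N$ matrices with zero row sums. These form a space of dimension $q$, which has no nonzero fixed vector because $\Gamma$ permutes the columns transitively.

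By (F6), there are a chain $X^0<\dots<X^n$ in $\mathcal U_b$ and probabilities $t_0,\dots,t_n$ with $\sum_lt_l\Psi(X^l)=0$. The schedule that uses $\bar X^l$ with probability $t_l$ is equitable. Every $\bar X^l$ extends $X^0$, so all shared vertices lie in $U(X^0)$. ∎

### B. An Initial Family of Partial Partitions

A complete minor on $q+N$ vertices would supply the family required by Lemma 3, but connectivity of order $MN$ does not force such a minor [17]. We instead use a dense minor and vary the connecting vertices continuously.

For finite sets $L_1,\dots,L_t$, let $\mathcal D(L_1,\dots,L_t)$ be the poset of tuples $(A_1,\dots,A_t)$ of disjoint nonempty sets $A_i\subseteq L_i$. For equal lists, the next lemma is a known property of graph homomorphism complexes [22].

**Lemma 4 (Disjoint representatives).** *If $c\ge0$ and $|L_i|\ge t+c$ for all $i$, then $\operatorname{conn}\mathcal D(L_1,\dots,L_t)\ge c-1$.*

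*Proof.* For $t=0$ the poset is a point. For $c=0$ it is nonempty by greedy selection. Otherwise, induct on $|\bigcup_iL_i|$, and fix an element $z$ of this union.

The subposet $\mathcal D_0$ of tuples that do not use $z$ has $\operatorname{conn}\ge c-2$ by induction. For each $i$ with $z\in L_i$, let $\mathcal D_i$ consist of the tuples in which $z$ is unused or lies in $A_i$. Every chain lies in some $\mathcal D_i$, and any two of these subposets intersect in $\mathcal D_0$.

On $\mathcal D_i$, the map that replaces $A_i$ by $A_i\cup\{z\}$ dominates both the identity and the map that replaces $A_i$ by $\{z\}$. By (F2), $\mathcal D_i$ is homotopy equivalent to $\mathcal D(L_l\setminus\{z\}:l\ne i)$. The latter has $t-1$ lists of size at least $t-1+c$, so it has $\operatorname{conn}\ge c-1$ by induction. Now apply (F4). ∎

**Lemma 5 (Initial family).** *Let $B=\emptyset$, and let $G$ have average degree at least $36MN$. Then there are a finite free $\Gamma$-complex $K$ with $\operatorname{conn}K\ge q-1$ and an equivariant simplicial map $K\to\mathcal X$.*

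*Proof.* The construction has four steps.

**Step 1 (A dense minor):** By (F1) with $k=9MN$, the graph $G$ has a minor $H$ in which any two vertices have at least $5MN$ common neighbors. Replacing vertices of $H$ by their representing sets maps partial partitions of $H$ to partial partitions of $G$, preserving order and labels. It therefore suffices to work in $H$.

Fix a linearly ordered set $T$ of $q+N$ vertices of $H$, called terminals. For each two-element set $e\subseteq T$, let $L_e$ be the set of its common neighbors outside $T$. Then
$$|L_e|\ge5MN-q-N\ge3q.$$

**Step 2 (Pairs to be joined):** Let $\mathcal A=\mathcal D(T,\dots,T)$, with $N$ lists. Lemma 4 gives $\operatorname{conn}\mathcal A\ge q-1$. For $A\in\mathcal A$, let $R(A)$ be the set of pairs that are consecutive within some $A_i$. For a chain $\sigma$ in $\mathcal A$, let $R(\sigma)=\bigcup_{A\in\sigma}R(A)$.

Suppose that the least element of $\sigma$ uses $m\ge N$ terminals. It contributes $m-N$ pairs. A pair that first appears later in the chain contains a terminal added at that step, and each added terminal lies in at most two consecutive pairs at that step. Hence
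$$
|R(\sigma)|\le(m-N)+2(q+N-m)\le2q.
$$

**Step 3 (Choice of connecting vertices):** Let $\Lambda$ be the poset of families $\lambda=(\lambda_e)$ of disjoint, possibly empty sets $\lambda_e\subseteq L_e$, indexed by all pairs of terminals. Let $\Lambda(\sigma)$ consist of the families with $\lambda_e\ne\emptyset$ for every $e\in R(\sigma)$.

By (F2), emptying the other coordinates is a homotopy equivalence from $\Lambda(\sigma)$ to $\mathcal D(L_e:e\in R(\sigma))$. Since $|L_e|\ge|R(\sigma)|+q$, Lemma 4 gives $\operatorname{conn}\Lambda(\sigma)\ge q-1$.

Let $K$ consist of the chains $(A^0,\lambda^0)<\dots<(A^n,\lambda^n)$ in the product poset $\mathcal A\times\Lambda$ such that
$$\lambda^0\in\Lambda(\{A^0,\dots,A^n\}).$$
This condition passes to subchains, so $K$ is a simplicial complex.

The order complex of a product triangulates the product of the order complexes. Under this identification, the fiber of $K\to\mathcal A$ over an interior point of a simplex $\sigma$ is $\Lambda(\sigma)$. By (F5), $\operatorname{conn}K\ge q-1$. Relabeling does not change $R(A)$, so $\Gamma$ acts freely on $K$ through the first coordinate.

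**Step 4 (The partial partitions):** Send a vertex $(A,\lambda)$ of $K$ to the tuple
$$
X_i=A_i\cup\bigcup_{e\subseteq A_i}\lambda_e,\qquad i\in[N].
$$
These sets are disjoint. Consecutive terminals of $A_i$ have a common neighbor in $X_i$, and every nonterminal in $X_i$ is adjacent to $A_i$. Thus each $X_i$ is connected. The map is equivariant and order-preserving, and hence simplicial. ∎

### C. Existence of Equitable Schedules

**Theorem 6 (Equitable connected territories).** *Let $N$ be a prime power, and let $G$ be $36MN$-connected. Then any $M$ workloads admit an equitable schedule with at most $(N-1)M$ shared vertices.*

*Proof.* Take $B=\emptyset$. The graph is $(q+1)$-connected, so (3) holds with $b=c=q$. Its minimum degree is at least $36MN$, so Lemma 5 applies. The conclusion follows from Lemma 3. ∎

**Remark 1 (Coverage costs).** For the workloads (2), every robot occupies the center of a connected territory in every partition of the schedule, and each task has the same average cost in all territories. For a team with $Q$ robot types, apply the theorem to the $QM$ workloads obtained from all types. Connectivity $36QMN$ and $(N-1)QM$ shared vertices then make every robot indifferent among all territories, task by task.

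**Remark 2 (Complete minors).** The conclusion also holds if $G$ is only $(q+1)$-connected and has $K_{q+N}$ as a minor, since one can take $K=\mathcal A$. Every 3-connected graph has a $K_4$ minor. For $N=M=2$, the hypothesis of [7] therefore suffices for arbitrary workloads.

**Remark 3 (A fixed partition).** Suppose that reassigning any $n$ vertices changes each workload by at most $n\varepsilon$. Then, in every partition of the schedule, each workload is within $q\varepsilon$ of its common average.

Planar environments do not meet the connectivity assumption. The next result covers them by letting all robots use a common base.

**Theorem 7 (Territories with a common base).** *Let $N$ be a prime power, let $G$ be connected, and let $B$ be a connected set. Let $b$ be the largest size of a set $U\subseteq V\setminus B$ in which at most $q$ vertices have a neighbor outside $U$. Then any $M$ workloads admit an equitable schedule of connected territories that overlap exactly in $B$, with at most $b$ shared vertices.*

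*If $G$ is a rectangular grid with more than $q$ rows, and $B$ meets more than $q$ columns, then $b\le q^2$.*

*Proof.* If $b=|V\setminus B|$, relabel any complete partial partition uniformly at random. Otherwise, the empty tuple has more than $q$ frontier vertices, and Lemma 1 gives $\operatorname{conn}\mathcal U\ge q-1$. Condition (3) holds with $c=q$ by the definition of $b$. Apply Lemma 3 with $K=\mathcal U$.

For the grid, let $U$ be as in the statement, and let $F$ be its set of at most $q$ boundary vertices. A row or column that misses $F$ lies entirely inside or entirely outside $U$. Some column meets $B$ and misses $F$, so it lies outside $U$. Every row that misses $F$ crosses this column and also lies outside $U$. At least one such row exists, so every column that misses $F$ lies outside $U$. Thus $U$ is confined to at most $q$ rows and at most $q$ columns. ∎

## V. Heterogeneous Teams of Any Size

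The restriction to prime powers disappears when each robot aggregates its tasks into one cost. Let $w_i(P)\ge0$ be the cost of a connected set $P$ to robot $i$, and assume that $w_i(\{v\})=0$ for all $v$. An example is the sum of the costs (2), computed with robot-specific functions $f_i^j\ge0$ that satisfy $f_i^j(0)=0$.

**Theorem 8 (Equal costs and absence of envy).** *Let $N\ge2$, let $G$ be $N$-connected, and let $r_1,\dots,r_N$ be distinct vertices. For costs as above, each of the following is achieved by some schedule that has at most $N-1$ shared vertices and always places $r_l$ in $P_l$:*

1. *$\mathbb E\,w_i(P_i)$ is the same for all $i$.*
2. *For some permutation $\pi$, we have $\mathbb E\,w_i(P_{\pi(i)})\le\mathbb E\,w_i(P_l)$ for all $i$ and $l$.*

*Proof.* Both statements follow from one family of schedules.

**Step 1 (A simplex of schedules):** We construct schedules of the required kind that depend continuously on a point $x$ of the probability simplex, with $P_l=\{r_l\}$ whenever $x_l=0$. If $|V|<2N$, give all nonroot vertices to territory $l$ with probability $x_l$. Assume from now on that $|V|\ge2N$.

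For nonempty $S\subseteq[N]$, the graph $G_S=G-\{r_l:l\notin S\}$ is $|S|$-connected. Let $\mathcal U^S$ consist of the partial partitions with $r_l\in X_l$ for all $l$ and $X_l=\{r_l\}$ for $l\notin S$. It can be viewed as an upward closed set of partial partitions of $G_S$ with labels in $S$. It has a least element and is therefore contractible.

Let $\mathcal Z^S$ consist of its elements with at most $|S|-1$ free vertices. Lemma 2, with the trivial group and $b=c=|S|-1$, gives $\operatorname{conn}\mathcal Z^S\ge|S|-2$. Moreover, $\mathcal Z^S\subseteq\mathcal Z^{S'}$ whenever $S\subseteq S'$. Extending face by face, we obtain a map from the simplex to $\mathcal Z^{[N]}$ that sends the face spanned by $S$ into $\mathcal Z^S$.

For $X\in\mathcal Z^{[N]}$, the set $I=\{l:X_l\ne\{r_l\}\}$ is nonempty because $|V|\ge2N$. Complete $X$ within the connected graph $G_I$, enlarging only the territories in $I$. As in Lemma 3, barycentric coordinates now give the required schedules.

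**Step 2 (Equal costs):** Let $u_i(x)=\mathbb E\,w_i(P_i)$. This function is continuous and nonnegative, and it vanishes when $x_i=0$. The closed sets $\{x:u_i(x)=\max_lu_l(x)\}$ satisfy (F7). A common point proves the first statement.

**Step 3 (Absence of envy):** We use the averaging argument of Gale [23], under the boundary condition of rental harmony [24]. Let $C_{il}$ be the closed set on which territory $l$ has least expected cost for robot $i$. For each $i$ these sets cover the simplex, and $C_{il}$ contains the facet $x_l=0$.

For $\varepsilon>0$, let $p_{il}(x)$ be proportional to $\max\{0,\varepsilon-\operatorname{dist}(x,C_{il})\}$, normalized so that $\sum_lp_{il}(x)=1$. If $x_l=0$, then $p_{il}(x)\ge1/N$ for all $i$, so column $l$ sums to at least one. The column sums total $N$, so some column with $x_l>0$ sums to at most one.

By (F7), there is a point $x$ at which every column sums to at most one. At this point the matrix is doubly stochastic. Birkhoff's theorem gives a permutation $\pi$ with $\operatorname{dist}(x,C_{i\pi(i)})<\varepsilon$ for all $i$. Let $\varepsilon\to0$ along a sequence on which $\pi$ is constant and $x$ converges. ∎

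**Remark 4 (Optimal connectivity).** Connectivity $N-1$ does not suffice. In a connected $N$-partition of $K_{N-1,n}$, some territory is a single vertex. With $s$ shared vertices, that territory never has more than $s+1$ vertices. For $w_i(P)=|P|-1$ and large $n$, both conclusions fail.

## VI. Limits of Equitable Coverage

The counterexamples use a standard type of graph from the study of connected dominating sets [25]. For $h\ge k$, the graph $G(h,k,L)$ contains a clique of $h$ *hubs*. For every $k$-element set $S$ of hubs, it also contains a *cloud* of $L$ vertices, each adjacent exactly to $S$.

**Lemma 9 (Hub graphs).** *For $L\ge1$, the graph $G(h,k,L)$ is $k$-connected. In every connected $N$-partition, all but at most $N$ cloud vertices have the same owner as an adjacent hub.*

*Proof.* After fewer than $k$ deletions, each remaining cloud vertex is adjacent to a remaining hub, and the remaining hubs form a clique. A cloud vertex with no neighbor in its own territory is an entire territory. ∎

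### A. Connectivity and Shared Vertices

**Theorem 10 (Optimality of Theorem 6).** *Let $N\ge2$ and $M\ge1$.*

1. *On every graph with at least $\max\{N,q\}$ vertices, there are $M$ additive workloads for which every equitable schedule has at least $q=(N-1)M$ shared vertices.*
2. *For every $s$, there is a $\lceil MN/24\rceil$-connected graph on at least $N$ vertices, with $M$ additive workloads, that has no equitable schedule with at most $s$ shared vertices.*

*Proof.* For the first statement, choose $M$ disjoint groups of $N-1$ vertices. Let workload $j$ count the vertices of group $j$. In an equitable schedule, each robot owns $(N-1)/N<1$ vertices of each group on average. Every vertex of every group is therefore shared.

For the second statement, use $G(h,k,L)$ with
$$
h=M\lfloor N/2\rfloor,\qquad k=\lceil h/8\rceil\ge\lceil MN/24\rceil,\qquad L=s+2N+1.
$$
Divide the hubs into $M$ groups of size $\lfloor N/2\rfloor$, and let workload $j$ count the hubs of group $j$. Suppose that an equitable schedule has at most $s$ shared vertices. Then each robot owns each hub with probability at most $1/2$.

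Draw $\mathcal P$ and $\mathcal P'$ independently from the schedule, and independently draw a uniform subset $I\subseteq[N]$. Each hub has different owners in the two partitions with probability at least $1/2$. Hence, with probability at least $1/8$, its owner is in $I$ under $\mathcal P$ and outside $I$ under $\mathcal P'$. Fix an outcome with at least $k$ such hubs, and let $S$ consist of $k$ of them.

The cloud of $S$ contains a vertex that is not shared and is not an exception in Lemma 9 for either partition. Its owner holds a hub of $S$ under $\mathcal P$, and so lies in $I$. The same owner holds a hub of $S$ under $\mathcal P'$, and so lies outside $I$. This is a contradiction. ∎

### B. Team Size

**Theorem 11 (Necessity of prime powers).** *Suppose that $N$ is not a prime power. For every $k$ and $s$, there is a $k$-connected graph on at least $N$ vertices, with two workloads, that has no equitable schedule with at most $s$ shared vertices. The workloads may depend on the whole partition.*

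*Proof.* Use $G(h,k,L)$ with $h=N(k-1)+1$ and $L\ge3N$.

**Step 1 (Cloud occupancy):** Let $\Pi$ be the polytope of nonnegative arrays $x=(x_{S,i})$ with $\sum_ix_{S,i}=1$ for every $k$-element set $S$ of hubs. Define
$$
m_i(x)=\max_Sx_{S,i},\qquad\Omega=\{x\in\Pi:\max_im_i(x)\ge2/3\}.
$$
The symmetric group acts on $\Omega$ by relabeling, and $\Omega$ does not depend on $L$.

For a connected partition $\mathcal P$, let $x(\mathcal P)_{S,i}$ be the fraction of the cloud of $S$ owned by robot $i$. Some robot owns at least $k$ hubs. By Lemma 9, it owns at least a fraction $1-N/L\ge2/3$ of some cloud. Thus $x(\mathcal P)\in\Omega$.

**Step 2 (An equivariant map):** We construct an equivariant map $g:\Omega\to\Sigma$, where $\Sigma$ is the sphere in (F8).

Let $\Omega_0$ be the set of points fixed by some nonidentity permutation. At such a point, two labels have identical columns, so their values of $m_i$ are at most $1/2$. Another label has $m_i\ge2/3$. The vector $(m_i(x))_i$ is therefore nonconstant on $\Omega_0$. Define the first row of $g(x)$ there by centering and normalizing this vector, and set the second row to zero.

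Cut $\Pi$ by the hyperplanes $x_{S,i}=2/3$ and subdivide barycentrically. Then $\Omega$ and $\Omega_0$ are subcomplexes, and the simplices of $\Omega$ outside $\Omega_0$ are permuted freely. Extend $g$ equivariantly to the remaining vertices.

We extend over higher skeleta by the method of [14], [15]. Let $\theta:\Sigma\to\Sigma$ be the map in (F8), which is null-homotopic because it has degree zero. Suppose that $g$ is defined on $\Omega_0$ and on the $(n-1)$-skeleton. Replace $g$ by $\theta\circ g$. Its restriction to the boundary of any remaining $n$-simplex is now null-homotopic. Extend it over one simplex in each orbit, and transport these extensions. After finitely many steps, $g$ is defined on all of $\Omega$.

**Step 3 (The workloads):** Set $W^j(i,\mathcal P)=g(x(\mathcal P))_{j,i}$ for $j=1,2$. By equivariance, these are workloads. By uniform continuity, there is a $\delta>0$ such that $\|g(x)-g(x')\|\le1/2$ whenever $\|x-x'\|_\infty\le\delta$. Choose $L\ge\max\{3N,s/\delta\}$.

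In a schedule with at most $s$ shared vertices, any two occupancy arrays differ by at most $s/L\le\delta$ in each entry. The matrix $\mathbb E\,g(x(\mathcal P))$ is thus within $1/2$ of a matrix of unit norm, so it is nonzero. Its row sums are zero, so one of its rows is nonconstant. The schedule is not equitable. ∎

Adding zero workloads extends Theorem 11 to every $M\ge2$. Theorems 6, 10, and 11 together prove (1).

## VII. Conclusions and Future Directions

For arbitrary relabeling-invariant workloads and at least two tasks, vertex connectivity guarantees equitable connected territories with boundedly many shared vertices exactly when the team size is a prime power. In that case, the required connectivity is of order $MN$, and the optimal number of shared vertices is $(N-1)M$. The positive result includes the nonadditive costs of multitask coverage.

Three questions remain. First, Theorem 11 does not decide whether two or more territorial workloads, such as (2), can always be equalized in sufficiently connected graphs when $N$ is not a prime power. Second, the proofs give no efficient algorithm, and a federated implementation would be needed to combine them with demand learning as in [1]. Third, equal costs need not be small, so the loss in total coverage cost caused by equity remains to be bounded.
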